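# How Fast Can the Coverage Bit Train the Model? Sharp Rates under Diluted Bandit Feedback with Clipped Inclusion Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *diluted bandit feedback*, a learner displays a set of labels and is told only whether the set contained the truth. A recent conformal method, DCCP, trains its base model on this bit, but its theory does not say whether the model learns. We determine how fast it can learn. We keep each label's inclusion probability, prescribed in $[c,1-c]$, and choose only how the inclusions are coupled.

For $K$ labels and any class of $N$ models, one algorithm has expected cross-entropy regret $O(\log K\cdot\min_m\{m\log N/c+M_m\})$ on every stream. Here $M_m$ is the comparator's expected number of top-$m$ errors. If a model in the class generates the labels, the cumulative squared Hellinger error obeys the same bound without $\log K$. For i.i.d. data, the full-label rate is thus multiplied by $S/c$, where $S$ is an effective size of the optimal prediction set. A lower bound matches this up to a constant for every distribution of the true label's rank with $12\le S\le\log_2N$, when the prescribed probabilities clip a set whose coverage is bounded away from 0 and 1.

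The coupling is essential. On a two-model problem with $O(\log T)$ labels and fixed $c$, independent inclusions force error $\Omega(\sqrt T)$ for every estimator, whereas ours is $O(\log T)$. DCCP's coverage guarantee is preserved. For well-specified classes, including infinite ones, we also bound the excess size of the trained model's thresholded sets.

## 1 Introduction

A deployed classifier that answers with several candidate labels often learns only whether one of them worked. If this is its only supervision, the quality of its future answers depends on how much the bit can teach it. The natural question is how many such bits are worth one labeled example.

Anonymous (2026) introduced DCCP for this setting. It includes each label independently, with a probability clipped to $[c,1-c]$. It then turns the bit into an unbiased estimate of the one-hot label, which drives both calibration and cross-entropy training. Calibration comes with a guarantee, but training does not: the score error enters the size bound as an uncontrolled term. That paper suggests improving the estimator to speed up training, and it notes that large label sets are a concern.

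One might expect a label to cost about $K$ bits. This is the cost of guessing the label at random, and it is the worst-case cost of estimating a distribution from one-bit messages (Barnes et al., 2020). We show that the cost is governed by the number of labels that a good prediction set needs. This holds even when those labels vary with the input and must themselves be found from the bits. To attain this cost one must correlate the inclusions, which leaves coverage probability and expected size unchanged.

Our contributions are the following.

i) **Training on arbitrary streams.** For any finite class, we bound cross-entropy regret by the comparator's top-$m$ errors plus $m\log N/c$, up to a factor $O(\log K)$. The algorithm knows neither $m$ nor the horizon (Theorem 1).

ii) **The sharp rate.** For well-specified i.i.d. streams, the average squared Hellinger error is $O(\sum_j\min\{\pi_j,\log N/(cT)\})$, where $\pi_j$ is the probability that the true label has rank $j$. This is minimax optimal for each $\pi$ under the conditions of Theorem 2.

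iii) **An impossibility result.** With independent inclusions, no estimator attains these rates in general (Proposition 1).

iv) **Coverage and size.** The class-specific coverage bound of DCCP still holds (Proposition 2). For any well-specified class, a full-label regret bound yields a size guarantee for the model's thresholded sets (Theorem 3).

Section 2 gives the setting and earlier work. Section 3 presents the method and Section 4 the guarantees. Section 5 works out power-law ranks, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminary

### 2.1 Conformal Prediction and the Base Model

Fix $K\ge2$ and $c\in(0,1/2]$. Round $t=1,\dots,T$ proceeds as follows.

1. The environment chooses $(x_t,y_t)\in\mathcal X\times[K]$, possibly depending on the past, and reveals $x_t$.
2. The learner issues a forecast $\hat p_t$, a distribution on $[K]$.
3. Inclusion probabilities $\rho_t\in[c,1-c]^K$ are prescribed by an arbitrary rule that uses only the learner's information. DCCP's clipped sigmoid of score minus threshold is one example.
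4. Using fresh randomness, the learner displays a set $C_t$ that contains each $k$ with probability $\rho_t^k$. It observes $R_t=\mathbb 1\{y_t\in C_t\}$.

Let $\mathcal G_t$ denote everything determined before step 4, including $y_t$. Given $\mathcal G_t$, the coverage probability is $\rho_t^{y_t}$ and the expected size is $\sum_k\rho_t^k$, whatever the joint law of $C_t$.

A *model* $f$ maps $x$ to a distribution $f(\cdot\mid x)$. Let $\mathrm{Top}_m(f,x)$ be its $\min(m,K)$ most likely labels, with ties broken in a fixed order, and put
$$M_m(f)=\mathbb E\,\#\{t\le T:\ y_t\notin \mathrm{Top}_m(f,x_t)\}.$$
The *cross-entropy regret* against $f$ is $\mathbb E\sum_t\log\big(f(y_t\mid x_t)/\hat p_t(y_t)\big)$.

A stream is *well specified* for a class $\mathcal F$ if, for some $f^\star\in\mathcal F$, the label $y_t$ has law $p_t:=f^\star(\cdot\mid x_t)$ given $x_t$ and the past. We then write
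$$\mathcal H_T=\mathbb E\sum_{t\le T}h^2(p_t,\hat p_t),\qquad h^2(p,q)=\sum_k(\sqrt{p_k}-\sqrt{q_k})^2 .$$
Since $\frac14\|p-q\|_1^2\le h^2(p,q)\le\mathrm{KL}(p\|q)$, the regret against $f^\star$ is at least $\mathcal H_T$.

The smallest sets with given class-specific coverage threshold the true conditional probabilities (Sadinle et al., 2019). For $\tau\in(0,1]$, we define the **effective set size** of a distribution $p$ by
$$S_\tau(p)=\min_{C\subseteq[K]}\Big\{|C|+\frac{p(C^c)}{\tau}\Big\}=\sum_k\min\Big\{1,\frac{p_k}{\tau}\Big\}.\tag{1}$$
This is the size of the optimal set at threshold $\tau$, plus a charge for its miscoverage. It lies between $1$ and $\min(K,1/\tau)$.

Cross-entropy measures the same cost at all thresholds together. Indeed, with $C_\tau=\{k:q_k\ge\tau\}$,
$$1-\log q_y=\int_0^1\Big(|C_\tau|+\frac{\mathbb 1\{y\notin C_\tau\}}{\tau}\Big)\,d\tau .$$

### 2.2 Learning with Limited Feedback

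Batra & Manwani (2021) introduced diluted feedback and studied classification mistakes. Gollapudi et al. (2026) obtain marginal coverage and efficiency from the bit for supplied scores or selection rules. Wang & Qiao (2024) train a model using a separate single-label probe.

Probing a uniformly random label and updating on successes is a standard device in bandit classification (Foster et al., 2018). Combined with Section 3.1 and a Bayesian mixture, it gives regret $2K\log N/c$. This is the baseline that we improve.

The closest rates come from estimating one distribution from short messages about i.i.d. samples. A sample can be simulated from $O(K)$ one-bit messages (Acharya et al., 2020), and the factor $K$ is unavoidable in the worst case (Barnes et al., 2020; Acharya et al., 2022). Sparsity reduces it (Acharya et al., 2021). Chen et al. (2021) obtain distribution-dependent $\ell_2$ rates by first locating the likely symbols. In our setting the likely labels change with the input, the class is arbitrary, and the stream may be adversarial.

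**Table 1: Guarantees for learning probabilities from one bit**

| Work | Inputs $x$ | Stream | Guarantee |
|---|---|---|---|
| Barnes et al. (2020) | No | i.i.d. | Worst-case slowdown of order $K$ |
| Chen et al. (2021) | No | i.i.d. | Distribution-dependent $\ell_2$ rate |
| Uniform label probing | Yes | Arbitrary | Regret $O(K\log N/c)$ |
| DCCP (Anonymous, 2026) | Yes | i.i.d. for size | Score error not bounded |
| **This paper** | Yes | Arbitrary | Regret $O(\log K\cdot\min_m\{m\log N/c+M_m\})$ |

Several of our tools are adapted from earlier work:

- Shortlists maintained by multiplicative weights follow Littlestone (1988) and Moran et al. (2023). Hanneke et al. (2026) probe within learned lists.
- Learning from a random subsample of labels follows Cesa-Bianchi et al. (2005).
- Sparse random probes come from group testing (Aldridge et al., 2019).
- Lemma 2 uses an argument of Cover & Ordentlich (1996).
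- Lemma 3 is a reverse data-processing inequality. Pensia et al. (2024) prove such inequalities for queries tailored to two known distributions, whereas our queries depend on neither.
- The lower bounds use Assouad's method for interactive protocols, as in Acharya et al. (2022).

## 3 Method

### 3.1 The Coupled Conformal Set

Let $\nu$ be any distribution on subsets of $[K]$, and let $\nu^k$ be the probability that it includes $k$. With probability $\gamma=c/2$, we display a *probe* $C_t\sim\nu$. Otherwise we include labels independently, with probabilities
$$r_t^k=\frac{\rho_t^k-\gamma\nu^k}{1-\gamma}.\tag{2}$$
The rounds without a probe support a Horvitz–Thompson estimate like that of DCCP:
$$\Delta_t^k=\mathbb 1\{\text{no probe}\}\,\frac{\mathbb 1\{k\in C_t\}-r_t^k}{(1-\gamma)\,r_t^k(1-r_t^k)}\,R_t .\tag{3}$$

**Lemma 1.** *For any $\nu$ chosen from the learner's information, $r_t^k\in(0,1)$ and $C_t$ has inclusion probabilities $\rho_t$. Moreover, $\mathbb E[\Delta_t^k\mid\mathcal G_t]=\mathbb 1\{y_t=k\}$ and $|\Delta_t^k|\le2/c$.*

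Clipping therefore already pays for an unrestricted query on a $c/2$ fraction of rounds.

### 3.2 Label Recovery and Model Update

Let $|\mathcal F|\le N$ with $N\ge2$. Algorithm 1 keeps a shortlist of $O(m)$ labels and uses two kinds of probe. A *read probe* reveals a shortlisted label exactly, with a probability that does not depend on which label it is. A *search probe* tests a sparse random sample of all the other labels at once, and its successes improve the shortlist. Too many search successes indicate that $m$ is too small.

> **Algorithm 1: Label recovery**
>
> Put $n_0=\lceil12\log N\rceil$. Run phases $m=1,2,4,\dots$. Start each phase with $w(f)=b(f)=1$ for all $f\in\mathcal F$. In each round:
>
> 1. **Shortlist.** Let $z(k)$ be the fraction of $w$-weight on models with $k\in\mathrm{Top}_m(f,x_t)$. Put $L_t=\{k:z(k)\ge1/8\}$. The *cells* are the singletons of $L_t$, together with $L_t^c$ if it is nonempty.
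> 2. **Forecast.** Let $\bar p_t$ be the $b$-weighted average of the distributions $f(\cdot\mid x_t)$, chosen arbitrarily if all weights vanish. Let $\hat p_t$ spread the $\bar p_t$-mass of each cell uniformly over that cell.
> 3. **Display.** Apply Section 3.1, with $\nu$ the equal mixture of two probes.
>    - *Read:* choose each cell with probability $1/(9m)$, and otherwise choose $\emptyset$.
>    - *Search:* include each label of $L_t^c$ independently with probability $1/(9m)$.
> 4. **Update.** After a read probe with $R_t=1$, multiply each $b(f)$ by $f(C_t\mid x_t)$. After a search probe with $R_t=1$, double $w(f)$ for every $f$ such that $\mathrm{Top}_m(f,x_t)$ meets $C_t$.
> 5. End the phase after its $n_0$-th successful search.

Since $\sum_kz(k)\le m$, there are at most $8m+1\le9m$ cells, so step 3 is well defined.

### 3.3 Training on the Likelihood of the Bit

Algorithm 1 enumerates $\mathcal F$. On well-specified streams, a simpler procedure works with any base learner.

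Put $J=\lceil\log_2(10K)\rceil$. The *multiscale probe* draws $j$ uniformly from $\{1,\dots,J\}$ and includes each label independently with probability $2^{-j}$. Let $A_t=C_t$ if $R_t=1$, and $A_t=C_t^c$ otherwise. The model is trained on the loss $-\log\hat p_t(A_t)$. We require only that
$$\mathbb E\sum_{t\le T}\log\frac{p_t(A_t)}{\hat p_t(A_t)}\le\mathfrak R .\tag{4}$$

**Lemma 2.** *Suppose a deterministic forecaster that sees the labels has cross-entropy regret at most $\mathfrak R$, against every $f\in\mathcal F$, on every sequence of length $T$. Then some forecaster that sees only the bits satisfies (4) on every well-specified stream.*

### 3.4 The Threshold Calibration

For a target miscoverage $\alpha\in(0,1)$ and a step size $\eta>0$, we keep DCCP's update and use the estimate (3):
$$\tau_0^k=0,\qquad\tau_t^k=\tau_{t-1}^k-\eta\,\Delta_t^k\,(1-\rho_t^k-\alpha).\tag{5}$$

## 4 Theoretical Analysis

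Throughout, we write
$$\epsilon=\frac{\log N}{cT}.$$

### 4.1 Impossibility for Independent Inclusions

A learner uses *independent inclusions* if, given $\mathcal G_t$, labels enter $C_t$ independently with probabilities in $[c,1-c]$. It may choose these probabilities adaptively and process the bits in any way.

**Proposition 1.** *Let $T\ge2$ and $K=2+\lceil c^{-1}\log T\rceil$. There are two models such that every learner with independent inclusions has*
$$\mathcal H_T\ge c^{3/2}\sqrt T/256$$
*on an i.i.d. stream generated by one of them. On the same streams, Algorithm 1 has $\mathcal H_T=O(c^{-2}\log T)$.*

Under independence, the common labels are almost never all included or all excluded. Their noise then hides the rare labels, and no choice of estimator removes it.

### 4.2 Training Guarantee

**Theorem 1.** *There is a universal constant $C_0$ such that Algorithm 1 has the following properties, for any prescribed probabilities in $[c,1-c]$ and any $T$.*

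*(i) On every stream, for every $f\in\mathcal F$,*
$$\mathbb E\sum_{t\le T}\log\frac1{\hat p_t(y_t)}\le\mathbb E\sum_{t\le T}\log\frac1{f(y_t\mid x_t)}+C_0\log K\cdot\min_{m\ge1}\Big\{\frac{m\log N}{c}+M_m(f)\Big\}.$$

*(ii) On every well-specified stream,*
$$\mathcal H_T\le C_0\min_{m\ge1}\Big\{\frac{m\log N}{c}+M_m(f^\star)\Big\}.$$

*(iii) Suppose the stream is also i.i.d. and $\epsilon\le1$. Let $\pi_j$ be the probability that $y_t$ has rank $j$ under $f^\star(\cdot\mid x_t)$. Then*
$$\frac{\mathcal H_T}{T}\le2C_0\sum_j\min\{\pi_j,\epsilon\}=2C_0\cdot\frac{S_\epsilon(\pi)}{c}\cdot\frac{\log N}{T}.$$

With full labels, a Bayesian mixture has average error at most $\log N/T$. Part (iii) multiplies this rate by $O(S_\epsilon(\pi)/c)$, with no further dependence on $K$.

Part (i) needs no statistical assumption. For example, if some model always ranks the truth among its first five labels, the regret against it is $O(\log K\log N/c)$ at every horizon.

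### 4.3 A Matching Lower Bound

The *clipped version* of a set $H\subseteq[K]$ has inclusion probability $1-c$ on $H$ and $c$ elsewhere.

**Theorem 2.** *(i) Let $\pi$ be any distribution on $[K]$ with positive entries and $12\le S_\epsilon(\pi)\le\log_2N$. Prescribe the clipped version of any set $H$ with $\beta:=\pi(H)\pi(H^c)>0$. There is a class of at most $N$ models, all satisfying $\pi/2\le f(\cdot\mid x)\le3\pi/2$, such that every learner has*
$$\frac{\mathcal H_T}{T}\ge2^{-13}\beta\sum_j\min\{\pi_j,\epsilon\}$$
*on some well-specified i.i.d. stream. If the learner may display arbitrary sets, the same statement holds with $c$ and $\beta$ replaced by $1$.*

*(ii) Let $K$ be a power of $4$ and $N$ a power of $K$. There is a class of $N$ models such that every learner, on some stream, has regret at least $\frac14\log K\cdot\log_2N$ against a model $f$ with $M_1(f)=0$.*

In part (i), the top-$m$ error rate of every model lies between $1/2$ and $3/2$ times that of $\pi$. So part (i) matches Theorem 1(iii) up to a factor $O(1/\beta)$. If $H$ has coverage $1-\alpha$, then $\beta=\alpha(1-\alpha)$.

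Part (i) also bounds the cross-entropy regret from below. Part (ii) shows that, for fixed $c$, the factor $\log K$ in Theorem 1(i) cannot be removed in general.

### 4.4 Coverage Guarantee

**Proposition 2.** *Use (5) with any choice of probes, and let $\mathcal T^k=\{t\le T:y_t=k\}$. On every stream, with probability at least $1-\delta_0$, every class with $\mathcal T^k\ne\emptyset$ satisfies*
$$\Big|\frac1{|\mathcal T^k|}\sum_{t\in\mathcal T^k}R_t-(1-\alpha)\Big|\le\frac{|\tau_T^k|}{\eta|\mathcal T^k|}+\Big(1+\frac2c\Big)\frac{\sqrt{2T\log(2K/\delta_0)}}{|\mathcal T^k|}.$$

This recovers Theorem 1 of Anonymous (2026) at batch size one, by the same telescoping argument. As there, it gives a rate when the thresholds stay bounded.

### 4.5 Prediction Set Size

With probability scores and benchmark $f^\star$, the score errors $\varepsilon_t$ in DCCP's size bound satisfy $\sum_t\varepsilon_t^2\le4\mathcal H_T$. Theorem 1 controls this quantity. We can also analyze the model's sets directly.

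For class-specific thresholds $\boldsymbol\tau=(\tau^k)$, give a set $C$ the cost
$$|C|+\sum_{k\notin C}p_k/\tau^k .$$
Let $\mathrm{Exc}_{\boldsymbol\tau}(C,p)$ be this cost minus its minimum over all sets. The minimum is attained by $\{k:p_k\ge\tau^k\}$. Write $\widetilde C_t(\boldsymbol\tau)=\{k:\hat p_t(k)\ge\tau^k\}$ for the model's thresholded set.

**Theorem 3.** *On a well-specified stream, use multiscale probes and any forecaster satisfying (4). Put $\bar\epsilon=2J\mathfrak R/(cT)$.*

*(i) For every $m\in[K]$, we have $\mathcal H_T\le48\,m\bar\epsilon T+4M_m(f^\star)$.*

*(ii) Let $\tau\in(0,1]$ with $\tau\ge\bar\epsilon$. Suppose $S_\tau(f^\star(\cdot\mid x))\le m\le K$ for all $x$. Then*
$$\frac1T\sum_{t\le T}\mathbb E\sup_{\boldsymbol\tau:\ \min_k\tau^k\ge\tau}\mathrm{Exc}_{\boldsymbol\tau}\big(\widetilde C_t(\boldsymbol\tau),p_t\big)\le300\,m\sqrt{\bar\epsilon/\tau}.$$

*(iii) Conversely, let $K=m$ be even, with $4\le m\le\log_2N$ and $\epsilon\le\tau\le1/(4m)$. Prescribe the clipped version of $\{1\}$, and take every $\tau^k=\tau$. For some class of at most $N$ models, every learner that outputs a set in place of $\widetilde C_t$ has expected average excess at least $m\sqrt{\epsilon/\tau}/256$ on some well-specified i.i.d. stream.*

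For fixed thresholds, part (ii) is an efficiency guarantee. Consider any rule that sees $x_t$ and covers each class at least as often as $\widetilde C_t$ in expectation. Its expected average size is smaller by at most $300\,m\sqrt{\bar\epsilon/\tau}$. No non-degeneracy condition is needed.

By Lemma 2, parts (i) and (ii) apply to every class with a full-label regret bound. For finite classes one can take $\mathfrak R=\log N$, and then part (iii) matches part (ii) up to a factor $O(\sqrt{\log K})$.

## 5 Example: Power-Law Ranks

**Corollary 1.** *Fix $a>1$ and $c$. Let $\pi_j\propto j^{-a}$ on $[K]$, and prescribe the clipped version of $\{1\}$. Suppose $\epsilon\le1/C_1$ and $\min(K,\log N)\ge C_1\epsilon^{-1/a}$, for a large constant $C_1=C_1(a,c)$. Consider well-specified i.i.d. streams, and the worst class of at most $N$ models with $\pi/2\le f(\cdot\mid x)\le3\pi/2$. The minimax value of $\mathcal H_T/T$ is as follows, with constants depending on $a$ and $c$.*

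| Feedback | Average squared Hellinger error |
|---|---|
| Full labels | $O(\epsilon)$ |
| One bit, best coupling | $\Theta(\epsilon^{(a-1)/a})$ |
| One bit, independent inclusions | $\Omega(\epsilon^{(a-1)/(2a-1)})$ |

At $a=2$, the two one-bit exponents are $1/2$ and $1/3$. As the tail becomes lighter, the exponent for the best coupling approaches the full-label value $1$. Under independence it stays below $1/2$.

## 6 Conclusion

When inclusion probabilities are clipped, the speed of training from the coverage bit is governed by the top-$m$ error of a good model. Correlated inclusions attain the optimal rate under the conditions of Theorem 2. Independent inclusions can be polynomially slower, whatever estimator is used.

The results have limits. The displayed sets keep the floor of $cK$ labels in expectation, and a probe is usually a poor prediction on its own round. Theorem 3 concerns the model's thresholded sets, which have no such floor. The separation from independent inclusions is proved for Hellinger error and cross-entropy, and we do not claim it for set size at a single level. Finally, neither Algorithm 1 nor the forecaster of Lemma 2 is efficient for large classes. Whether Theorem 1 can be attained in polynomial time for linear softmax models remains open.

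## A Proofs

### A.1 The Coupled Set and Coverage

**Proof of Lemma 1.** By (2), both $(1-\gamma)r_t^k$ and $(1-\gamma)(1-r_t^k)$ are at least $c-\gamma=c/2$. Hence $r_t^k\in(0,1)$ and $|\Delta_t^k|\le2/c$. The inclusion probability of $k$ is $\gamma\nu^k+(1-\gamma)r_t^k=\rho_t^k$.

Condition on $\mathcal G_t$ and on the absence of a probe. If $y_t=k$, then $(\mathbb 1\{k\in C_t\}-r_t^k)R_t$ has mean $r_t^k(1-r_t^k)$. If $y_t\ne k$, its two factors are independent and the first has mean zero. This proves unbiasedness. ∎

**Proof of Proposition 2.** Put
$$\xi_t=\mathbb 1\{y_t=k\}(R_t-1+\alpha)+\Delta_t^k(1-\rho_t^k-\alpha).$$
Lemma 1 gives $\mathbb E[\xi_t\mid\mathcal G_t]=0$ and $|\xi_t|\le1+2/c$. Summing (5) gives
$$\sum_{t\in\mathcal T^k}(R_t-1+\alpha)=\tau_T^k/\eta+\sum_{t\le T}\xi_t .$$
Apply the Azuma–Hoeffding inequality and a union bound over $k$. ∎

### A.2 Label Recovery

**Proof of Theorem 1.** Fix $f\in\mathcal F$. Sums over $m$ below run over powers of two.

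Let $I_m$ be the set of rounds $t\le T$ in phase $m$, and put $P_m=\mathbb P(I_m\ne\emptyset)$. Only finitely many $P_m$ are nonzero. The event $t\in I_m$ is determined before round $t$.

Put $\theta_m=c/(36m)$. Given $\mathcal G_t$ with $t\in I_m$:

- a successful read has probability $\theta_m$;
- a successful search has probability $\theta_m\mathbb 1\{y_t\notin L_t\}$.

Within phase $m$, let $V_m$ count the successful searches. Let $O_m$ count the rounds with $y_t\notin L_t$, and $B_m$ those with $y_t\notin\mathrm{Top}_m(f,x_t)$. The search probability and the stopping rule give
$$n_0P_{2m}\le\mathbb EV_m=\theta_m\mathbb EO_m\le n_0P_m .\tag{6}$$

*Progress of the search.* The potential $\log\big(\sum_gw(g)/w(f)\big)$ is nonnegative, and is at most $\log N$ when a phase starts. Within a phase, it changes only after a successful search.

Condition on $\mathcal G_t$ and on such a search. The set $C_t$ consists of $y_t$ and an independent sample of the other labels in $L_t^c$. The fraction of weight that is doubled is at most $\sum_{k\in C_t}z(k)$. Its mean is at most
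$$z(y_t)+\frac1{9m}\sum_kz(k)\le\frac18+\frac19<\frac14 .$$
So $\log\sum_gw(g)$ grows by at most $1/4$ in expectation. Meanwhile $\log w(f)$ never decreases, and it grows by $\log2$ if $y_t\in\mathrm{Top}_m(f,x_t)$. Summing over the phase,
$$(\log2-\tfrac14)\,\mathbb EV_m\le P_m\log N+\theta_m(\log2)\,\mathbb EB_m .$$
Therefore
$$\mathbb EV_m\le3P_m\log N+2\theta_m\mathbb EB_m.\tag{7}$$

*Summing the phases.* Put $\kappa_m=n_0P_m/\theta_m$ and $\Sigma=\sum_m\kappa_m$. Since $n_0\ge12\log N$ and $\theta_{2m}=\theta_m/2$, equations (6) and (7) give
$$\kappa_{2m}\le\tfrac12\kappa_m+4\,\mathbb EB_m .$$
Fix a power of two $m_0$. The top lists are nested and the phases are disjoint, so $\sum_{m\ge m_0}\mathbb EB_m\le M_{m_0}(f)$. Summing the recursion yields
$$\sum_{m\ge m_0}\kappa_m\le2\kappa_{m_0}+8M_{m_0}(f).$$
Also $\kappa_m\le36n_0m/c$ for every $m$. Hence $\Sigma\le108n_0m_0/c+8M_{m_0}(f)$.

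Given any integer $m\ge1$, take $m_0\in[m,2m)$. Since $n_0\le14\log N$,
$$\Sigma\le3024\,\frac{m\log N}{c}+8M_m(f).\tag{8}$$
By (6), we also have
$$\mathbb E\,\#\{t\le T:y_t\notin L_t\}\le\Sigma.\tag{9}$$

*Loss on the cells.* Let $U_t$ be the cell containing $y_t$. A successful read displays exactly $U_t$, and it multiplies $\sum_gb(g)$ by $\bar p_t(U_t)$. This sum starts at most at $N$ and is always at least $b(f)$. So, summing over the successful reads of one phase,
$$\sum\log\frac1{\bar p_t(U_t)}\le\sum\log\frac1{f(U_t\mid x_t)}+\log N .$$
Both summands are nonnegative and $\mathcal G_t$-measurable. Each round of phase $m$ is a successful read with conditional probability exactly $\theta_m$. Take expectations, divide by $\theta_m$, and sum over the phases:
$$\mathbb E\sum_{t\le T}\log\frac1{\bar p_t(U_t)}\le\mathbb E\sum_{t\le T}\log\frac1{f(U_t\mid x_t)}+\frac\Sigma{12}.\tag{10}$$

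*Part (i).* We have $f(U_t\mid x_t)\ge f(y_t\mid x_t)$ and $\hat p_t(y_t)=\bar p_t(U_t)/|U_t|$. Also $|U_t|=1$ when $y_t\in L_t$. By (9) and (10), the excess loss is at most $\Sigma(\frac1{12}+\log K)$. Now apply (8).

*Part (ii).* Take $f=f^\star$. The expectation on the right of (10) is at most $T\log K$, so it may be subtracted. The cells and $\bar p_t$ are determined by $x_t$ and the past. Thus (10) bounds by $\Sigma/12$ the expected sum of KL divergences between the laws that $p_t$ and $\bar p_t$ induce on the cells. The same bound holds for their squared Hellinger distances, which we call $\tilde h_t^2$.

Put $u=p_t(L_t^c)$ and $v=\bar p_t(L_t^c)$. The labels outside $L_t$ contribute to $h^2(p_t,\hat p_t)$ at most
$$u+v\le3u+2(\sqrt u-\sqrt v)^2.\tag{11}$$
Hence $h^2(p_t,\hat p_t)\le2\tilde h_t^2+3p_t(L_t^c)$. By (9), $\mathcal H_T\le\Sigma/6+3\Sigma$, and (8) applies again.

*Part (iii).* The sequence $\pi_j$ is nonincreasing, and $M_m(f^\star)=T\sum_{j>m}\pi_j$. Take $m=\max(1,\#\{j:\pi_j\ge\epsilon\})$. Then
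$$m\epsilon+\sum_{j>m}\pi_j\le\epsilon+\epsilon S_\epsilon(\pi)\le2\epsilon S_\epsilon(\pi).\qquad∎$$

### A.3 Likelihood Training and Set Size

**Proof of Lemma 2.** Write $Q(k\mid x_{1:t},y_{1:t-1})$ for the full-label forecast. Given $x_{1:t}$, these forecasts define a joint law of hypothetical labels $y'_{1:t}$. Let $\hat p_t$ be the law of $y'_t$ conditioned on $y'_i\in A_i$ for all $i<t$. The product of the forecasts telescopes:
$$\prod_{t\le T}\hat p_t(A_t)=\sum_{y'\in A_1\times\dots\times A_T}\ \prod_{t\le T}Q(y'_t\mid x_{1:t},y'_{1:t-1})\ge e^{-\mathfrak R}\prod_{t\le T}f^\star(A_t\mid x_t).$$
The inequality applies the regret bound to each sequence $y'$. The right side is almost surely positive, so all the conditionings are defined. Take logarithms and expectations. ∎

**Lemma 3.** *Let $p,q$ be distributions on $[K]$, and let $Z$ contain each label independently with probability $\delta$. Put*
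$$E=\frac2\delta\,\mathbb E\big(\sqrt{p(Z)}-\sqrt{q(Z)}\big)^2 .$$
*Let $A\subseteq[K]$ satisfy $\delta|A|\le1/2$. Write $u=p(A^c)$, $v=q(A^c)$ and $d_k=|\sqrt{p_k+\delta u}-\sqrt{q_k+\delta u}|$. Then*
$$(\sqrt u-\sqrt v)^2\le E,\qquad\sum_{k\in A}d_k^2\le2E,\qquad h^2(p,q)\le6E+4u .$$

*Proof.* The event $Z\cap A=\emptyset$ has probability at least $1/2$. Given this event, $(p(Z),q(Z))$ has mean $(\delta u,\delta v)$. For $k\in A$, the event $Z\cap A=\{k\}$ has probability at least $\delta/2$, and the conditional mean is $(p_k+\delta u,q_k+\delta v)$.

These events are disjoint, and $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is jointly convex. Jensen's inequality gives
$$(\sqrt u-\sqrt v)^2+\sum_{k\in A}\big(\sqrt{p_k+\delta u}-\sqrt{q_k+\delta v}\big)^2\le E .$$
This proves the first claim.

For the second, note that $|\sqrt{q_k+\delta v}-\sqrt{q_k+\delta u}|\le\sqrt\delta\,|\sqrt v-\sqrt u|$. So $\sum_{k\in A}d_k^2$ is at most twice the displayed sum over $A$, plus $2\delta|A|(\sqrt u-\sqrt v)^2$. This is at most $2E$.

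For the third, $|\sqrt{p_k}-\sqrt{q_k}|\le d_k+\sqrt{\delta u}$. Thus $A$ contributes at most $4E+u$ to $h^2(p,q)$. By (11), its complement contributes at most $3u+2E$. ∎

**Proof of Theorem 3(i) and (ii).** Let $e_{t,j}$ be the mean of $(\sqrt{p_t(Z)}-\sqrt{\hat p_t(Z)})^2$ over a random set $Z$ of density $2^{-j}$.

Given the past, $x_t$, $\hat p_t$ and $C_t$, the mean of the $t$-th term in (4) is the KL divergence between Bernoulli laws with parameters $p_t(C_t)$ and $\hat p_t(C_t)$. It is therefore at least $(\sqrt{p_t(C_t)}-\sqrt{\hat p_t(C_t)})^2$. Scale $j$ is probed with probability $c/(2J)$, so
$$\frac1T\sum_{t\le T}\mathbb E\,e_{t,j}\le\bar\epsilon\qquad(1\le j\le J).\tag{12}$$

*Part (i).* Apply Lemma 3 with $A=\mathrm{Top}_m(f^\star,x_t)$ and $\delta=2^{-j}\in(\frac1{4m},\frac1{2m}]$. This gives $h^2(p_t,\hat p_t)\le48me_{t,j}+4p_t(A^c)$. Sum over $t$ and use (12).

*Part (ii).* Take $\delta=2^{-j}\in(\frac1{20m},\frac1{10m}]$. Write $p=p_t$, $q=\hat p_t$ and $e=e_{t,j}$, so that $E\le40me$. Define
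$$H=\{k:p_k\ge\tau\},\qquad G=\{k\notin H:q_k\ge\tau\}.$$
By (1), $|H|\le m$ and $p(H^c)\le m\tau$.

Fix any $\boldsymbol\tau$ with all entries at least $\tau$. Let $W$ be the set of labels $k$ for which exactly one of $p_k,q_k$ is at least $\tau^k$. Then $W\subseteq H\cup G$, and
$$\mathrm{Exc}_{\boldsymbol\tau}(\widetilde C_t(\boldsymbol\tau),p)=\sum_{k\in W}\frac{|p_k-\tau^k|}{\tau^k}.$$

Consider any $A\supseteq H$ with $|A|\le5m$. Lemma 3 applies to $A$, and $\delta u\le\tau$. For $k\in W\cap A$, we have $\min(p_k,q_k)+\delta u\le2\tau^k$. Consequently,
$$|p_k-\tau^k|\le|p_k-q_k|\le d_k\big(d_k+2\sqrt{2\tau^k}\big).$$
By Cauchy–Schwarz, the labels in $W\cap A$ contribute at most $2E/\tau+9\sqrt{mE/\tau}$ to the excess.

If $|G|\le4m$, take $A=H\cup G$, which contains $W$.

If $|G|>4m$, take $A=H$. Then $v\ge\tau|G|>4u$, so Lemma 3 gives $v/4\le E$. Each label in $W\cap G$ has $p_k<\tau^k$ and contributes at most $1$. Together these labels contribute at most $|G|\le4E/\tau$.

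In both cases the excess is at most
$$6E/\tau+9\sqrt{mE/\tau}\le m\big(240\,e/\tau+57\sqrt{e/\tau}\big).$$
This bound does not depend on $\boldsymbol\tau$. Average it using (12), Jensen's inequality and $\bar\epsilon\le\tau$. ∎

### A.4 Lower Bounds

All the lower bounds except Theorem 2(ii) use one construction. Let $\pi$ have positive entries. Let $g_1,\dots,g_D\in\mathbb R^K$ have disjoint supports and zero sums, with $|g_i|\le\pi/2$ entrywise. Inputs are i.i.d. uniform on $[n]$, and the $2^{nD}$ models are
$$f_\sigma(\cdot\mid x)=\pi+\sum_{i\le D}\sigma_{x,i}\,g_i,\qquad\sigma\in\{\pm1\}^{n\times D}.$$
Write $g_i(C)=\sum_{k\in C}g_i(k)$ and $\|g_i\|^2=\sum_kg_i(k)^2/\pi_k$. Define
$$\mathcal I(C)=\frac{\sum_ig_i(C)^2}{\pi(C)\pi(C^c)},\qquad\mathcal I(\emptyset)=\mathcal I([K])=0.$$

**Lemma 4.** *Suppose that $\sum_{t\le T}\mathbb E\,\mathcal I(C_t)\le nD/32$ under every $f_\sigma$. Suppose the learner produces an output $o_t$ before seeing $R_t$, and suffers loss at least $\sum_i\ell_i(o_t,\sigma_{x_t,i})$. Assume that $\ell_i\ge0$ and $\ell_i(o,1)+\ell_i(o,-1)\ge\lambda$ for all $o$ and $i$. Then, for some $\sigma$, the expected average loss is at least $D\lambda/4$.*

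*In particular, if $\|g_i\|^2\ge s$ for all $i$, then $\mathcal H_T\ge TDs/8$ for some $\sigma$.*

*Proof.* Let $\mathbb P_\sigma$ be the law of the learner's transcript, including its random choices. Let $\sigma'$ differ from $\sigma$ only at $(x,i)$. The KL divergence between Bernoulli laws with parameters $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. Since $f_{\sigma'}\ge\pi/2$, the chain rule gives
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le16\sum_{t\le T}\mathbb E_\sigma\Big[\mathbb 1\{x_t=x\}\frac{g_i(C_t)^2}{\pi(C_t)\pi(C_t^c)}\Big].$$
The average over $(x,i)$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})$ is also at most $1/2$.

Condition on $x_t=x$, an event independent of the past. The expectations of the $i$-th loss term under $\sigma$ and $\sigma'$ sum to at least $\lambda(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'}))$. Average over $\sigma$, $x$ and $t$, and sum over $i$. The result is at least $D\lambda/4$.

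For the last claim, let $\ell_i$ be the part of $h^2$ on the support of $g_i$. Then
$$\ell_i(o,1)+\ell_i(o,-1)\ge\tfrac12\sum_k\Big(\sqrt{\pi_k+g_i(k)}-\sqrt{\pi_k-g_i(k)}\Big)^2\ge\tfrac12\|g_i\|^2.\qquad∎$$

When $D\le\log_2N$, we take $n=\lfloor(\log_2N)/D\rfloor$. The class then has at most $N$ models, and $nD\ge\frac12\log N$.

**Proof of Theorem 2(i).** *Information in one set.* Suppose that each $g_i$ is supported within $H$ or within $H^c$, and that $\|g_i\|^2=s$. The functions $g_i/\pi$ are orthogonal in $L^2(\pi)$, and each is orthogonal to $1$ and to $\mathbb 1_H$. Put $z=\pi(C\triangle H)$. Bessel's inequality, applied to $\mathbb 1_C-\pi(C)$ and to $\mathbb 1_C-\mathbb 1_H$, gives
$$\sum_ig_i(C)^2\le s\min\{\pi(C)\pi(C^c),\,z\}.$$
Also $\pi(C)\pi(C^c)\ge\beta-z$. Treating $z\le\beta/2$ and $z>\beta/2$ separately, we obtain
$$\mathcal I(C)\le s\min\{1,\,2z/\beta\}.\tag{13}$$
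Under any coupling of the prescribed probabilities, $\mathbb E\,\pi(C_t\triangle H)=c$. With $s=\beta\epsilon/128$, it follows that
$$\sum_{t\le T}\mathbb E\,\mathcal I(C_t)\le\frac{2scT}{\beta}=\frac{\log N}{64}\le\frac{nD}{32}.\tag{14}$$

*The perturbations.* Work within $H$ and $H^c$ separately. Make each label of mass at least $\epsilon$ a group of its own. Pack the lighter labels greedily into groups of mass in $[\epsilon,2\epsilon)$, leaving less than $\epsilon$ of mass on each side. Pair up groups on the same side, leaving at most one group unpaired on each side. Call the pairs $(F_i,G_i)$, for $i\le D$.

Each group contributes between $1$ and $2$ to $S:=S_\epsilon(\pi)$. Therefore $2D\le S\le4D+6$. Since $12\le S\le\log_2N$, we get $S/8\le D\le\log_2N$.

Let $g_i$ be the positive multiple of $\pi(\cdot\mid F_i)-\pi(\cdot\mid G_i)$ with $\|g_i\|^2=s$. Both groups have mass at least $\epsilon$, so $|g_i(k)|/\pi_k\le\sqrt{s/\epsilon}\le1/2$. Lemma 4 and (14) give
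$$\mathcal H_T/T\ge Ds/8\ge2^{-13}\beta\epsilon S .$$

For arbitrary sets, take $\epsilon=\log N/T$ and $s=\epsilon/128$, and use the bound $\mathcal I\le s$ from (13). ∎

**Proof of Theorem 2(ii).** Write $K=4^b$ and $N=K^n$. The models are the deterministic maps $[n]\to[K]$. Draw the true map uniformly, and present each input $b$ times in a row.

Condition on the learner's randomness and on the labels of the other inputs. Before any round with input $x$, the transcript takes at most $2^b$ values. So the label of $x$ has conditional entropy at least $\log K-b\log2=\frac12\log K$. This bounds the learner's expected loss from below in each of the $nb=\frac12\log_2N$ rounds. The true model has zero loss and no top-1 errors. ∎

**Proof of Theorem 3(iii).** Take $\pi_1=1/2$ and $\pi_3=\dots=\pi_m=\tau$. Put the remaining mass, which is at least $1/4$, on label $2$. With $H=\{1\}$, we have $\beta=1/4$.

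Split the labels $3,\dots,m$ into $D=(m-2)/2\ge m/4$ pairs. Let $g_i$ take the values $b$ and $-b$ on pair $i$, where $b=\sqrt{\epsilon\tau}/32\le\tau/2$. Then $\|g_i\|^2=\epsilon/512=\beta\epsilon/128$, so (14) holds.

Any set makes the wrong decision on each label of pair $i$ under exactly one of the two signs, at an excess cost of $b/\tau$. Lemma 4 with $\lambda=2b/\tau$ gives average excess at least $Db/(2\tau)\ge m\sqrt{\epsilon/\tau}/256$. ∎

**Proof of Proposition 1.** We first bound $\mathcal I$ under independent inclusions. Put
$$\Lambda=\sum_j(1-c)^{j-1}/\pi_j .$$
The smallest label in $C_t$ equals $j$ with conditional probability at most $(1-c)^{j-1}$, and in that case $\pi(C_t)\ge\pi_j$. The same holds for $C_t^c$. Moreover,
$$\frac1{\pi(C)\pi(C^c)}=\frac1{\pi(C)}+\frac1{\pi(C^c)}.$$
So this quantity has mean at most $2\Lambda$, where the empty and full sets are counted as zero.

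If each $g_i$ takes the values $u/2$ and $-u/2$ on a pair of labels, then $\mathbb E\,\mathcal I(C_t)\le\Lambda Du^2/2$. Lemma 4 therefore applies whenever
$$T\Lambda u^2\le n/16.\tag{15}$$

Now take $n=D=1$ and $u=c^{3/2}/(16\sqrt T)\le1/64$. Let the last two labels have mass $u$ each, and let them form the pair. Distribute the remaining mass over $j\le K-2$ in proportion to $j^{-2}$, so that $\pi_j\ge j^{-2}/4$.

We have $\sum_jj^2(1-c)^{j-1}\le2/c^3$ and $(1-c)^{K-2}\le1/T$. Hence $\Lambda\le8/c^3+2/(Tu)$, and
$$T\Lambda u^2\le\tfrac1{32}+2u\le\tfrac1{16}.$$
Since $\|g_1\|^2=u/2$, Lemma 4 gives $\mathcal H_T\ge Tu/16=c^{3/2}\sqrt T/256$. The upper bound is Theorem 1(ii) with $m=K$ and $N=2$. ∎

**Proof of Corollary 1.** The Bayesian mixture gives the first row. Under the stated conditions, $S_\epsilon(\pi)=\Theta(\epsilon^{-1/a})$ lies in $[12,\log_2N]$. Also $\beta=\pi_1(1-\pi_1)$ is bounded below in terms of $a$. Theorems 1(iii) and 2(i) give the second row.

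For the third row, $\Lambda$ is bounded in terms of $a$ and $c$. Take $D=\lceil C_2\epsilon^{-1/(2a-1)}\rceil$. Pair the labels $2D+1,\dots,4D$, and perturb each pair by $\pm u/2$ with $u=\pi_{4D}=\Theta(D^{-a})$.

For large $C_2=C_2(a,c)$, we have $\Lambda Du^2\le c\epsilon/32$. Since $nD\ge\frac12\log N$, this implies (15). Because $2a-1>a$, a large enough $C_1$ ensures $4D\le K$ and $D\le\log_2N$. Finally, $\|g_i\|^2\ge2^{-a-1}u$. Lemma 4 gives
$$\mathcal H_T/T=\Omega(D^{1-a})=\Omega\big(\epsilon^{(a-1)/(2a-1)}\big).\qquad∎$$
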